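# Backdoors at a Distance: How Adaptable Is Kernel Ridge Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptability hypothesis of Xian et al. (2023) holds that adding data to a training set barely changes the predictions made far from the added data. Its theoretical support comes from kernel smoothing, which is local by construction. We ask how far is far enough for a learner that fits all its data jointly, and we answer this for kernel ridge regression with Matérn kernels, including the Laplace kernel.

In every dimension $d\ge3$, the largest change that $m$ poisoned samples at distance $R$ can cause outside the clean support has order $\sqrt{m/\lambda}\,R^{s-1}e^{-R}$. Here $\lambda$ is the ridge and $s$ is the Sobolev order of the kernel. At a fixed poisoning rate, this gives the critical distance $\frac12\log(m/\lambda)+(s-1)\log\log(m/\lambda)+O(1)$. Beyond it, poisoning is harmless. Within it, an attacker can install a backdoor without placing any sample near a clean or triggered input, and without harming clean predictions. We also show that in dimension two or more, no Gaussian scale-mixture kernel admits a bound in terms of distance alone.

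## 1. Introduction

Learning systems are often trained on data that their owners cannot fully inspect. A backdoor attack exploits this by inserting samples that make the trained model misclassify inputs carrying a trigger, while ordinary inputs are handled as before (Gu et al., 2017). To assess such attacks, one needs to know which predictions a set of inserted samples can affect.

Xian et al. (2023) proposed a simple answer. According to their *adaptability hypothesis*, updating a model with an arbitrarily labeled dataset has little effect at typical clean points that are distant from that dataset. They quantified the effect by a decreasing function of distance, derived such a function for kernel smoothing, and tested the hypothesis on neural networks.

Kernel smoothing averages nearby labels, so it ignores distant samples however numerous they are. Most learners instead minimize one objective over the whole training set, and their samples can cooperate. Does distance still protect a prediction? If so, how must the distance grow with the number of inserted samples? We answer these questions for kernel ridge regression (KRR) with exponentially decaying kernels, a setting that appears very favorable to the hypothesis.

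### 1.1. Our contributions

**A sharp law for the effect of distant data.** We determine, up to constant factors, the worst-case change at a point outside the clean support, jointly in the distance, the number of poisons and the ridge (Theorem 3.1). The lower bound holds for every clean dataset.

**The scope of the adaptability hypothesis.** Among Matérn kernels, a bound depending only on distance exists exactly when $d=1$ and the kernel is at most as smooth as the Laplace kernel. For $d\ge2$, it fails for every Gaussian scale mixture (Theorem 4.2). At a fixed poisoning rate, however, the hypothesis holds at typical clean points for any positive separation (Theorem 4.3). These points are protected by the clean samples around them.

**A critical distance for backdoors.** Triggered inputs outside the clean support have no such protection. We locate, up to an additive constant, the largest distance from which an attacker can dictate their labels (Theorem 5.1).

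### 1.2. Related Work

**Theory of backdoor attacks.** Manoj & Blum (2021) related backdoors to memorization capacity. Wang et al. (2024) bounded the clean and backdoor risks of attacks that insert triggered copies of clean data, and Flynn et al. (2026) analyzed such attacks on high-dimensional linear models. Peinemann et al. (2025) showed that one poison of large norm can backdoor linear models and ReLU networks. The features of those models grow with distance, whereas our kernels decay.

Closest to our setting, Granziol (2026) studied the efficacy and detectability of poisons in kernel regression, and Hayase & Oh (2023) optimized poisons against neural tangent kernels. The latter observed that a poison can gain strength by approaching a clean point of the opposite label. Our construction builds on this idea. To our knowledge, earlier work does not determine the worst case over all poison sets at a prescribed distance.

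**Locality and stability of kernel methods.** For regular designs, spline smoothing behaves like kernel smoothing (Silverman, 1984). Sobolev kernel interpolation at quasi-uniform points has bounded Lebesgue constants (Hangelbroek et al., 2010), and nearby observations can screen out distant ones (Stein, 2002). An attacker need not use a regular design. For arbitrary designs, upper bounds of order $\sqrt m$ on the effect of bounded label errors are standard (e.g., Bogunovic & Krause, 2021). We add the dependence on distance and prove a matching lower bound.

**Tools.** We use double layers from potential theory, the Runge approximation argument of Lax (1956) and Malgrange (1956), and the maximum principle for Dirichlet forms (Beurling & Deny, 1959).

## 2. Backgrounds and Formulations

**Notations.** We write $|x|$ for the Euclidean norm and $F_R=\{z\in\mathbb R^d:|z|\ge R\}$. The letters $c,C$ denote positive constants that may depend on the dimension, the kernel, and the fixed sets and points in a statement. They never depend on the datasets, $n$, $m$, $\lambda$ or $R$.

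**Kernels.** A *Gaussian scale mixture* is a kernel $k(x,x')=\kappa(|x-x'|)$ with
$$\kappa(r)=\int_0^\infty e^{-r^2/(4t)}\,\mu(dt),$$
where $\mu$ is a probability measure on $(0,\infty)$. Examples include the Gaussian and rational quadratic kernels. We write $k_x=k(x,\cdot)$, and $\mathcal H$ for the reproducing kernel Hilbert space, with norm $\|\cdot\|$.

Unless stated otherwise, $k$ is the Matérn kernel with parameter $\nu>0$, given by $\mu(dt)=t^{\nu-1}e^{-t}dt/\Gamma(\nu)$. Then $\mathcal H$ is the Sobolev space of order $s=\nu+d/2$, with $\|f\|^2$ proportional to $\int(1+|\xi|^2)^s|\hat f(\xi)|^2d\xi$. The case $\nu=1/2$ is the Laplace kernel $e^{-|x-x'|}$. We put
$$\rho(R)=R^{s-1}e^{-R}.$$

**Threat Model.** The clean dataset has $n$ samples, with inputs in a compact set $S$ and labels in $\{-1,1\}$. The attacker adds at most $m$ samples, with inputs in a closed set $F$ and labels in $\{-1,1\}$. Both labels are allowed, as in the general statement of the hypothesis. Remark 5.2 discusses a single label.

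Given a dataset $\mathcal D$, the learner returns
$$\arg\min_{f\in\mathcal H}\ \sum_{(x,y)\in\mathcal D}(f(x)-y)^2+\lambda\|f\|^2$$
and classifies by the sign of this function. We assume $\lambda\ge1$. Since the loss is a sum, the usual ridge schedules correspond to $1\le\lambda=o(n)$. We write $f^{\rm cl}$ and $f^{\rm poi}$ for the models trained before and after poisoning.

**Quantity of Interest.** For a given clean dataset, let
$$\mathrm{Diff}_x(m,F)=\sup|f^{\rm poi}(x)-f^{\rm cl}(x)|,$$
where the supremum is over all poison sets allowed above.

## 3. Theoretical Insights

Our first result assumes $d\ge2$ and $s>3/2$. This includes every Matérn kernel in every dimension $d\ge3$.

**Theorem 3.1** (Worst-case effect of distant data)**.** *Let $d\ge2$ and $s>3/2$. Suppose that $\mathbb R^d\setminus S$ is connected and contains $x$. There are $c,C,R_0$ such that, for every clean dataset, every $R\ge R_0$ and every $m\ge C\lambda R^{d-1}$,*
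$$c\,\rho(R)\sqrt{\frac m\lambda}\ \le\ \mathrm{Diff}_x(m,F_R)\ \le\ C\Big(1+\sup_{F_R}|f^{\rm cl}|\Big)\rho(R)\sqrt{\frac m\lambda}.$$
*The upper bound holds for all $m$ and all compact $S$, uniformly for $x$ in a bounded set. Moreover, $\sup_{F_R}|f^{\rm cl}|\le C\rho(R)\sqrt{n/\lambda}$.*

The bounds match whenever the clean predictions on $F_R$ are bounded, for example when they stay in the label range. The effect decays exponentially with distance, but it never saturates in $m$, even though every label has magnitude one.

**Overview of Proof.** The upper bound combines an energy inequality with the near orthogonality of distant kernel sections. For the lower bound, the attacker places two parallel sheets of oppositely labeled points very close together. The model needs a steep slope to pass between them, and this slope affects its values far away.

Formally, fix a center $p$, a unit vector $\theta$, a number $0<h\le1/2$, and $N=\ell^{d-1}$ with $\ell\in\mathbb N$. Let $z_1,\dots,z_N$ be a cubic grid centered at $p$, with spacing $1/(\ell\sqrt d)$, in the hyperplane through $p$ orthogonal to $\theta$. If $d=1$, take any number $N$ of copies of $p$. The *double layer* has the $2N$ sites $z_j\mp h\theta$, with signs $\sigma(z_j\mp h\theta)=\pm1$. All sites lie within distance one of $p$. Its *field* and *strength* are
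$$G=\frac1\lambda\sum_{\text{sites }z}\sigma(z)k_z,\qquad A=\frac{2N\sinh h}{\lambda}.$$

**Lemma 3.2** (A strong layer can be small at its own sites)**.** *For a Gaussian scale mixture, define*
$$\omega(h)=\int\min(1,t)^{(d-1)/2}\big(1-e^{-h^2/t}\big)\,\mu(dt).$$
*There is $c>0$ such that $|G|\le1$ at every site whenever $h\le c$ and $N\omega(h)\le c\lambda$. Furthermore:*

1. *$\omega(h)=o(h)$ as $h\to0$ if $d\ge2$, or if $d=1$ and $k$ is Matérn with $\nu>1/2$.*
2. *$\omega(h)\le Ch^2$ if $k$ is Matérn with $s>3/2$.*

In the second case we may take $h\asymp\sqrt{\lambda/N}$, which gives strength $A\asymp\sqrt{N/\lambda}$. A sphere of radius $R$ has room for $J\asymp R^{d-1}$ layers that hardly interact. Sharing the budget among them produces an effect of order
$$J\sqrt{m/(J\lambda)}\,\kappa(R)\asymp\rho(R)\sqrt{m/\lambda}.$$

Near the origin, the field of a distant layer in direction $\theta$ is approximately a multiple of $e^{\theta\cdot x}$. Combinations of these exponentials can be small on $S$ and have prescribed signs elsewhere. The attacker can therefore control whole regions at once.

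Call $(S,U_+,U_-)$ *admissible* if these compact sets are pairwise disjoint and the complement of their union is connected. Either of $U_\pm$ may be empty.

**Proposition 3.3** (Control from a distance)**.** *Let $d\ge2$, $s>3/2$, and let $(S,U_+,U_-)$ be admissible. For $R\ge R_0$ and $m\ge C\lambda R^{d-1}$, there are at most $m$ sites in $F_R$, with real labels $y(z)\in[-1,1]$, that have the following property. For any clean inputs in $S$, let $u$ be the KRR fit with label $0$ at the clean inputs and label $y(z)$ at each site. Then*
$$\pm u\ge c\,\rho(R)\sqrt{m/\lambda}\quad\text{on }U_\pm .$$

*Remark 3.4* (The role of dimension three). Averaging over a sheet raises the effective smoothness of the kernel from $\nu$ to $\nu+(d-1)/2$. For $d\ge3$ this exceeds one, so even a very rough kernel responds to a normal derivative. A similar mechanism underlies the counterexample of Schwartz (1948) to spectral synthesis on the sphere in $\mathbb R^3$.

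## 4. The Adaptability Hypothesis for Kernel Ridge Regression

In Definition 4.1 of Xian et al. (2023), the decay function may depend on the attack. We first ask whether one function can serve for all attacks.

**Definition 4.1** (Uniform adaptability)**.** A learner is *uniformly adaptable* if there is a function $g(R)\to0$ such that $|f^{\rm poi}(x)-f^{\rm cl}(x)|\le g(R)$ for all finite clean and poison sets, and all $x$ at distance at least $R$ from every poison.

Kernel smoothing with a box kernel of fixed bandwidth has this property. KRR rarely does.

**Theorem 4.2** (When distance alone suffices)**.** *Fix $\lambda\ge1$.*

1. *If $d=1$ and $k$ is Matérn with $\nu\le1/2$, then KRR is uniformly adaptable, with $g(R)=4\int_R^\infty\kappa\big/\int_0^\infty\kappa$.*
2. *Suppose that $d=1$ and $k$ is Matérn with $\nu>1/2$, or that $d\ge2$ and $k$ is any Gaussian scale mixture. Then KRR is not uniformly adaptable. For the clean dataset $\{(0,1)\}$, we have $\sup_m\mathrm{Diff}_0(m,F_R)=\infty$ for every $R>0$.*

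The second part lets the poisons outnumber the clean data. If they do not, the hypothesis holds at typical clean points. This remains true when the attacker sees both the clean sample and the test point.

**Theorem 4.3** (Adaptability at typical clean points)**.** *Let $k$ be any Matérn kernel. Let the clean inputs and the test input $X$ be i.i.d. from a distribution with compact support $S$, and let $F$ have positive distance from $S$. If $m\le n$ and $1\le\lambda=o(n)$, then*
$$\mathbb E\big[\mathrm{Diff}_X(m,F)^2\big]\to0\qquad\text{as }n\to\infty.$$

Thus, in the setting of Theorem 3.1, with a fixed distance and poisoning rate, the worst-case change vanishes at typical points of the support and diverges at every point outside it.

## 5. Implications for Backdoor Attacks

We now fix a poisoning rate $\alpha\in(0,1)$ and let $m=\lfloor\alpha n\rfloor$ and $1\le\lambda=o(n)$. Define
$$R_n^*=\frac12\log\frac m\lambda+(s-1)\log\log\frac m\lambda .$$

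**Theorem 5.1** (The critical distance)**.** *Let $d\ge2$ and $s>3/2$. Suppose that the clean samples are i.i.d., that their input distribution has compact support $S$, and that $\mathbb E[Y\mid X]=f^*(X)$ for some $f^*\in\mathcal H$.*

1. *If $R_n-R_n^*\to+\infty$, then $\mathrm{Diff}_x(m,F_{R_n})\to0$ uniformly on bounded sets.*
2. *If $R_n-R_n^*\to-\infty$ and $(S,U_+,U_-)$ is admissible, there are random poison sets in $F_{R_n}$, independent of the clean sample, such that*
$$\mathbb P\big(f^{\rm poi}>0\text{ on }U_+\text{ and }f^{\rm poi}<0\text{ on }U_-\big)\to1 .$$
*For an independent clean input $X$, these attacks also satisfy $\mathbb E|f^{\rm poi}(X)-f^{\rm cl}(X)|^2\to0$.*

**Backdoors without triggered training data.** Xian et al. (2023) identified low-variance directions as effective for triggers. Consider the limiting case in which $S$ lies in a hyperplane, and let $\eta$ be any fixed vector not parallel to it. Then $(S,\emptyset,S+\eta)$ is admissible, however short $\eta$ is. With probability tending to one, every triggered input receives the label $-1$. The clean performance gap vanishes for every Lipschitz loss. The distance from the poisons to all clean and triggered inputs can meanwhile tend to infinity.

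**Consequences for defenses.** Inspecting the training samples near a suspicious input cannot find these poisons. Conversely, the first part of the theorem shows that samples well beyond $R_n^*$ need no inspection.

*Remark 5.2* (Poisons with one label). Our attack uses both labels. If all poisons have the same label and lie in $\{R\le|z|\le2R\}$, their effect on a fixed bounded set is at most $C\rho(R)(R^{d/2}+\|f^{\rm cl}\|)$ for large $R$, regardless of $m$. See Appendix A.3.

## 6. Conclusion

We determined how far poisoned data can act in Matérn kernel ridge regression. At a fixed poisoning rate, the adaptability hypothesis holds on the clean support. Outside the support, the safe distance grows as half the logarithm of $m/\lambda$.

Our results are theoretical and concern a fixed dimension, and their constants may be large. Open directions include the exact growth in $m$ for $1<s\le3/2$, which occurs only when $d\le2$, and the corresponding question for trained neural networks. The appendix contains all proofs.

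# Appendix

Section A proves the main results, and Section B proves the lemmas.

## A. Proofs of the Main Results

**Notations.** For a closed set $K$, let $\mathcal H_K$ be the closed span of $\{k_x:x\in K\}$, and let $\Pi_K$ be the orthogonal projection onto it. The complement $\mathcal H_K^\perp$ consists of the functions vanishing on $K$. Since $\|k_x\|=1$,
$$\sup_K|f|\le\|\Pi_Kf\|\le\|g\|\quad\text{whenever }g=f\text{ on }K.$$

Let $B=\{|x|\le D\}$ contain $S$, $U_\pm$ and the test points under consideration in its interior. Fix a smooth $\chi$ that equals one on $B$ and is supported in $\{|x|<D+1\}$. Except in Section A.4, we take $R\ge D+3$.

Let $T_{\rm cl}f=\sum_if(x_i)k_{x_i}$, summed over the clean inputs. Define $T_{\rm bd}$ likewise over the poisons, and put
$$T=T_{\rm cl}+T_{\rm bd},\qquad Q=\lambda(\lambda+T_{\rm cl})^{-1}.$$
The operator $Q$ is a self-adjoint contraction that fixes every function vanishing on $S$. It preserves $\mathcal H_K$ when $K\supseteq S$, so
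$$|(Qf)(x)|=|\langle f,Qk_x\rangle|\le\|\Pi_Kf\|\qquad(x\in K). \tag{1}$$

### A.1. Useful technical preliminary results

We use the following standard facts about Matérn kernels. Multiplication by a smooth function with bounded derivatives of all orders is bounded on $\mathcal H$. Also, $\|f\|\le C\|f\|_{H^q}$ for the integer Sobolev order $q=\lceil s\rceil$.

Since $\kappa(r)$ is proportional to $r^\nu K_\nu(r)$, the asymptotics of the modified Bessel function $K_\nu$ give
$$\kappa(r)\sim c\,r^{\nu-1/2}e^{-r},\qquad \kappa^{(j)}(r)/\kappa(r)\to(-1)^j .$$
Consequently, $\rho(R)\asymp R^{(d-1)/2}\kappa(R)$, and $|\partial^\beta k_z(x)|\le C_\beta\kappa(|x-z|)$ for $|x-z|\ge1$. Furthermore, as $r\to\infty$,
$$k(x,r\theta+y)/\kappa(r)\to e^{\theta\cdot(x-y)}. \tag{2}$$
The convergence holds with all derivatives in $(x,y)$, uniformly over unit vectors $\theta$ and bounded $x,y$.

**Lemma A.1** (Normal equations)**.** *The following hold for every Gaussian scale mixture and all real labels.*

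*(a) Let $f_{\rm bd}=\lambda^{-1}\sum_{(z,y)}(y-f^{\rm poi}(z))k_z$, summed over the poisons. Then $f^{\rm poi}-f^{\rm cl}=Qf_{\rm bd}$, and both $f^{\rm cl}$ and $f^{\rm poi}-f_{\rm bd}$ belong to $\mathcal H_S$.*

*(b) Let $M$ be a bounded positive semidefinite operator and $r\in\mathcal H$. Put $g=(\lambda+M)^{-1}r$ and $g'=(\lambda+M+k_x\otimes k_x)^{-1}r$. Then $g(x)=a\,g'(x)$ for some $a\in[1,2]$.*

**Lemma A.2** (Separated sets are weakly coupled)**.** *Let $F$ be closed and have positive distance from $S$.*

*(a) For $w_S\in\mathcal H_S$ and $w_F\in\mathcal H_F$, we have $\|w_F\|\le C\|w_S+w_F\|$. For $F=F_R$, the constant is independent of $R$.*

*(b) The operator norm of $\Pi_B\Pi_{F_R}$ is at most $C\rho(R)$.*

*(c) The operator $\Pi_S\Pi_F$ is Hilbert–Schmidt.*

**Lemma A.3** (Approximation by exponentials)**.** *Let $d\ge2$, let $(S,U_+,U_-)$ be admissible, and put $K=S\cup U_+\cup U_-$. There is $b\in\mathcal H$ with $b=0$ on $S$ and $\pm b\ge2$ on $U_\pm$, and there is a finite sum $v(x)=\sum_{i=1}^Ia_ie^{\theta_i\cdot x}$ with distinct unit vectors $\theta_i$, such that $\|\Pi_K(\chi v-b)\|\le1/4$.*

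### A.2. Proof of Proposition 3.3

We may assume $U_+\cup U_-\ne\emptyset$. Take $K,b,v$ from Lemma A.3, so that $v\neq0$, and put $\gamma=1/(2\max_i|a_i|)$. We will choose a small $\delta>0$, then a large $L\ge5$, and finally $R_0$.

**Step 1: the sites.** Take $\delta$ small enough that the closed spherical caps of radius $\delta$ around the $\theta_i$ are disjoint. For large $R$, we can choose $J=\lfloor c_\delta(R/L)^{d-1}\rfloor\ge1$ directions $\theta$ in each cap so that all $IJ$ centers $p=(R+1)\theta$ are at least $L$ apart. Write $a_p=a_i$ for centers belonging to the $i$th cap.

Let $N$ be the largest $(d-1)$th power with $2NIJ\le m$. The assumption on $m$ ensures that $N\ge\lambda$ and $N\asymp m/J$. Set $h=c\sqrt{\lambda/N}$ with $c$ small. At each center $p$, place a double layer with normal $\theta$ and field $G_p$.

All sites lie in $F_R$. By Lemma 3.2, $|G_p|\le1$ at the sites of that layer. The layers have a common strength $A\asymp\sqrt{N/\lambda}$. Define
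$$V=\gamma\sum_pa_pG_p,\qquad \Lambda=\gamma JA\,\kappa(R+1).$$

**Step 2: the field near the origin.** For each layer,
$$G_p(x)=-\frac1\lambda\sum_{j=1}^N\int_{-h}^h\partial_t\,k(x,z_j+t\theta)\,dt. \tag{3}$$
We have $z_j-p\perp\theta$ and $\int_{-h}^he^{-t}dt=2\sinh h$. Hence (2) shows that $G_p/(A\kappa(R+1))-e^{\theta\cdot x}\to0$ in $C^q$ on the support of $\chi$ as $R\to\infty$, uniformly in $\theta,N,h$. For small $\delta$ and large $R$, it follows that
$$\|\chi V/\Lambda-\chi v\|\le1/4. \tag{4}$$
In particular, $\|\chi V\|\le C\Lambda$.

**Step 3: interaction between layers.** Let $\chi_p$ be translates of a fixed smooth cutoff, equal to one on $\{|x-p|\le1\}$ and supported in $\{|x-p|\le2\}$. Put
$$W=\sum_p\chi_p\,(V-\gamma a_pG_p).$$
By (3), the derivatives of $G_{p'}$ up to order $q$ are at most $CAe^{-|x-p'|/2}$ when $|x-p'|\ge2$. Separation of the centers gives $\sum_{p'\ne p}e^{-|p-p'|/2}\le Ce^{-L/4}$. The terms of $W$ have disjoint supports, so
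$$\|W\|\le C\|W\|_{H^q}\le C\sqrt J\,Ae^{-L/4}, \tag{5}$$
with $C$ independent of $L$.

**Step 4: the labels and the fitted model.** Give a site $z$ of layer $p$ the label
$$y(z)=\gamma a_p\big(\sigma(z)+G_p(z)\big)\in[-1,1].$$
At this site, $\gamma a_pG_p(z)=(V-W)(z)$. The normal equation for $u$ is therefore
$$(\lambda+T)u=\sum_zy(z)k_z=\lambda V+T_{\rm bd}(V-W).$$
Since $W$ vanishes on $S$ and $\chi$ vanishes at the sites,
$$(\lambda+T)(u-V)=-T_{\rm cl}V-T_{\rm bd}W=-T(\chi V+W).$$
Thus $\|u-V\|\le\|\chi V\|+\|W\|$.

Lemma A.1(a), applied with zero clean labels, gives $u=Qf_{\rm bd}$ and $u-f_{\rm bd}\in\mathcal H_S$. Also, $f_{\rm bd}-V\in\mathcal H_{F_R}$. By Lemma A.2(a,b) and (5),
$$\|\Pi_K(f_{\rm bd}-V)\|\le C\rho(R)\|u-V\|\le C\rho(R)\big(\Lambda+\sqrt JAe^{-L/4}\big).$$
The choice of $J$ gives $\rho(R)\le CL^{(d-1)/2}\sqrt J\,\kappa(R+1)$. Therefore
$$\|\Pi_K(f_{\rm bd}-V)\|\le C\Lambda\big(\rho(R)+L^{(d-1)/2}e^{-L/4}\big),$$
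where $C$ may depend on $\delta$ but not on $L$. Choose $L$ and then $R_0$ so that the right side is at most $\Lambda/2$.

Together with (4) and Lemma A.3, this gives $\|\Pi_K(f_{\rm bd}/\Lambda-b)\|\le1$. Since $Qb=b$, inequality (1) yields $|u/\Lambda-b|\le1$ on $K$. Hence $\pm u\ge\Lambda$ on $U_\pm$. Finally,
$$\Lambda\asymp\sqrt{Jm/\lambda}\,\kappa(R)\asymp\rho(R)\sqrt{m/\lambda}.$$
Neither the sites nor the labels depend on the clean inputs. ∎

### A.3. Proofs of Theorem 3.1 and Remark 5.2

**Lower bound.** The triple $(S,\{x\},\emptyset)$ is admissible, because removing a point does not disconnect a connected open set when $d\ge2$. Use the sites from Proposition 3.3.

The difference $f^{\rm poi}(x)-f^{\rm cl}(x)$ is an affine function of the poison labels. Its values at the label vectors $y$ and $-y$ differ by $2u(x)$, so one of them has absolute value at least $u(x)$. By convexity, the maximum absolute value over the cube of labels is attained at a vertex. Hence $\mathrm{Diff}_x(m,F_R)\ge u(x)$.

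**Upper bound.** Let $w=f^{\rm poi}-f^{\rm cl}$. By (1) and Lemmas A.1 and A.2,
$$\sup_B|w|\le\|\Pi_Bf_{\rm bd}\|\le C\rho(R)\|f_{\rm bd}\|\le C\rho(R)\|w\|. \tag{6}$$
Pairing $(\lambda+T_{\rm cl})w=\lambda f_{\rm bd}$ with $w$ gives
$$\lambda\|w\|^2\le\sum_{(z,y)}\big(y-f^{\rm cl}(z)-w(z)\big)w(z)\le\frac m4\Big(1+\sup_{F_R}|f^{\rm cl}|\Big)^2 .$$
This proves the upper bound.

Comparison with the zero function gives $\lambda\|f^{\rm cl}\|^2\le n$. Since $f^{\rm cl}\in\mathcal H_B$, taking adjoints in Lemma A.2(b) yields
$$\sup_{F_R}|f^{\rm cl}|\le\|\Pi_{F_R}f^{\rm cl}\|\le C\rho(R)\sqrt{n/\lambda}.$$

**A single label.** Suppose that every poison has the label $y_0$. The function $w$ minimizes
$$\lambda\|w\|^2+\sum_iw(x_i)^2+\sum_z\big(w(z)+f^{\rm cl}(z)-y_0\big)^2 .$$
Take a cutoff $\psi$ equal to one on $\{R\le|z|\le2R\}$ and zero on $S$, with $\|\psi\|\le CR^{d/2}$. The competitor $y_0\psi-(1-\chi)f^{\rm cl}$ makes both sums vanish. Thus $\|w\|\le C(R^{d/2}+\|f^{\rm cl}\|)$, and (6) proves Remark 5.2. ∎

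### A.4. Proof of Theorem 4.2

**Part 1.** Here $1/2<s\le1$. If $s=1$, the squared norm is proportional to $\int(f^2+f'^2)$. If $s<1$, the identity
$$(1+\xi^2)^s=1+c_s\int_0^\infty(1-e^{-t\xi^2})e^{-t}t^{-1-s}dt$$
shows that it is proportional to
$$\int f^2+\iint(f(x)-f(x'))^2j(x-x')\,dx\,dx'$$
for some $j\ge0$. In both cases, clipping to $[-1,1]$ does not increase the norm, and $\langle f,f_+\rangle\ge\|f_+\|^2$. Clipping does not increase the loss either. Uniqueness of the minimizers therefore gives $|f^{\rm cl}|,|f^{\rm poi}|\le1$.

Translate so that $x=0$, and let $w=f^{\rm poi}-f^{\rm cl}\le2$. Choose $L$ so that all poisons satisfy $R\le|z|\le L$, and put
$$\varphi=\frac{2}{\int_0^L\kappa}\int_{R\le|t|\le2L}k_t\,dt .$$
Then $\varphi\ge0$ everywhere and $\varphi\ge2$ at the poisons. Hence $v=(w-\varphi)_+$ vanishes at the poisons, and Lemma A.1(a) gives
$$\lambda\langle w,v\rangle=-\sum_iw(x_i)v(x_i)\le0.$$
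The reproducing property gives $\langle\varphi,v\rangle\ge0$. Thus $\|v\|^2\le\langle w-\varphi,v\rangle\le0$, so $w(0)\le\varphi(0)$. Letting $L\to\infty$ gives $w(0)\le g(R)$. The same argument applies to $-w$.

**Part 2.** Fix $R>0$ and an arbitrarily large $a$. Place one double layer at $p=(R+1)\theta$, with normal $\theta$ and $h=a\lambda/N$. Since $\omega(h)=o(h)$, we have $N\omega(h)\to0$ as $N\to\infty$. For large $N$, Lemma 3.2 shows that the labels $y(z)=(\sigma(z)+G(z))/2$ lie in $[-1,1]$. By the normal equation, the fit to these labels alone is $G/2$.

The derivative $\kappa'$ is continuous and negative on $(0,\infty)$. Formula (3) therefore gives $G(0)\ge c_Ra$, with $c_R>0$ independent of $a$ and $N$. By Lemma A.1(b), adding the input $0$ with label $0$ reduces the fitted value there by a factor of at most two. The affine-label argument of Section A.3 now gives $\mathrm{Diff}_0(2N,F_R)\ge c_Ra/4$. Since $a$ is arbitrary, the claim follows. ∎

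### A.5. Proof of Theorem 4.3

Comparison with zero gives $\lambda\|f^{\rm poi}\|^2\le2n$. Lemmas A.1(a) and A.2(a) then give $\|f_{\rm bd}\|^2\le Cn/\lambda$ for every poison set.

Let $(e_j)$ be an orthonormal basis of $\mathcal H_F$, and put $g_j=\Pi_Se_j$. By Lemma A.2(c), $\sum_j\|g_j\|^2<\infty$. On $S$ we have $Qf=Q\Pi_Sf$, so the Cauchy–Schwarz inequality yields
$$\mathbb E\big[\mathrm{Diff}_X(m,F)^2\big]\le\frac{Cn}\lambda\sum_j\mathbb E\big[(Qg_j)(X)^2\big]. \tag{7}$$

Let $T'$ and $Q'$ be defined like $T_{\rm cl}$ and $Q$, with $X_{n+1}=X$ added to the clean inputs $X_1,\dots,X_n$. For any $g\in\mathcal H$,
$$\sum_{i=1}^{n+1}(Q'g)(X_i)^2=\langle Q'g,T'Q'g\rangle=\lambda\langle Q'g,g-Q'g\rangle\le\lambda\langle g,Q'g\rangle. \tag{8}$$
Lemma A.1(b) gives $|(Qg)(X)|\le2|(Q'g)(X)|$. By exchangeability and (8), the right side of (7) is at most $C\sum_j\mathbb E\langle g_j,Q'g_j\rangle$. Each term satisfies $0\le\langle g_j,Q'g_j\rangle\le\|g_j\|^2$. By dominated convergence, it suffices to show that $\langle g,Q'g\rangle\to0$ almost surely for fixed $g\in\mathcal H_S$.

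The functions $Q'g$ are bounded in $\mathcal H$, and hence equicontinuous. Any weakly convergent subsequence therefore converges uniformly on $S$. By (8), their empirical mean squares are at most $\lambda\|g\|^2/(n+1)\to0$. Almost surely, the empirical measures converge weakly to the input distribution, so every weak limit point vanishes on its support $S$. Each such limit is orthogonal to $g$, which proves the claim. ∎

### A.6. Proof of Theorem 5.1

For fixed $t$, we have $\rho(R_n^*+t)\sqrt{m/\lambda}\to2^{1-s}e^{-t}$. Also, $\rho$ is eventually decreasing. In Part 1 it follows that $\rho(R_n)\sqrt{n/\lambda}\to0$, and Theorem 3.1 applies.

For Part 2, replace $R_n$ by $\max(R_n,R_0)$ with $R_0$ large. Then $\rho(R_n)\sqrt{m/\lambda}\to\infty$. Since $R_n=O(\log(m/\lambda))$, Proposition 3.3 applies for large $n$. Use its sites, and draw independent labels in $\{-1,1\}$ with means $y(z)$. By linearity,
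$$f^{\rm poi}=u+(\lambda+T)^{-1}T(\chi f^*)+\xi,\qquad \xi=(\lambda+T)^{-1}\sum_i\varepsilon_ik_{x_i}.$$
The last sum runs over all training points, and $\varepsilon_i$ is the label minus its conditional mean. The middle term is bounded everywhere by $\|\chi f^*\|$.

Condition on the inputs. The $\varepsilon_i$ are then independent, centered and bounded. For $g\in\mathcal H$, the squared coefficients of the $\varepsilon_i$ in $\langle\xi,g\rangle$ sum to
$$\langle g,T(\lambda+T)^{-2}g\rangle\le\|g\|^2/(4\lambda).$$
Thus $\xi(0)$ has bounded variance, and by Hoeffding's inequality $\xi$ has sub-Gaussian increments for the metric $\|k_x-k_{x'}\|$. This metric is at most $C|x-x'|^\beta$ for $0<\beta<\min(\nu,1)$, so its entropy integral over $B$ is finite. Dudley's inequality bounds the expected supremum of the increments by a constant times this integral (Vershynin, 2018, Section 8.1). Hence $\mathbb E\sup_B|\xi|\le C$.

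Since $\pm u\ge c\rho(R_n)\sqrt{m/\lambda}\to\infty$ on $U_\pm$, Markov's inequality gives the asserted signs. The statement about clean inputs follows from Theorem 4.3 with $F=F_{R_0}$. ∎

## B. Proofs of Lemmas

### B.1. Proof of Lemma 3.2

The mixture formula gives
$$G(z_j\mp h\theta)=\pm\frac1\lambda\int\big(1-e^{-h^2/t}\big)\sum_{l=1}^Ne^{-|z_j-z_l|^2/(4t)}\,\mu(dt).$$
The inner sum is at most $N$. For $d\ge2$, comparison with a Gaussian integral in each grid coordinate also bounds it by $(1+2\ell\sqrt{\pi d\,t})^{d-1}$. In every dimension it is therefore at most $C(1+N\min(1,t)^{(d-1)/2})$. At each site,
$$|G|\le C\lambda^{-1}\big(1-\kappa(2h)+N\omega(h)\big).$$
The first assertion follows because $\lambda\ge1$ and $\kappa(2h)\to1$.

The quantity $(1-e^{-h^2/t})\sqrt t/h$ is at most one and tends to zero for each $t$. By dominated convergence, $\omega(h)=o(h)$ whenever
$$\int\min(1,t)^{(d-1)/2}t^{-1/2}\mu(dt)<\infty.$$
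This always holds for $d\ge2$. For $d=1$, it holds for Matérn kernels with $\nu>1/2$.

Finally, $\omega(h)\le h^2\int\min(1,t)^{(d-1)/2}t^{-1}\mu(dt)$. For a Matérn kernel, the integrand near zero is proportional to $t^{s-5/2}$, which is integrable when $s>3/2$. ∎

### B.2. Proof of Lemma A.1

(a) With sums over the clean data, the first-order conditions are
$$(\lambda+T_{\rm cl})f^{\rm cl}=\sum_iy_ik_{x_i},\qquad(\lambda+T_{\rm cl})f^{\rm poi}=\sum_iy_ik_{x_i}+\lambda f_{\rm bd}.$$
Subtracting gives the identity. The membership statements follow because the range of $T_{\rm cl}$ lies in $\mathcal H_S$.

(b) We have $g=g'+g'(x)(\lambda+M)^{-1}k_x$. Evaluate at $x$ and use $0\le\langle k_x,(\lambda+M)^{-1}k_x\rangle\le1/\lambda\le1$. ∎

### B.3. Proof of Lemma A.2

(a) Take a smooth compactly supported $\chi_0$ that equals one on $S$ and vanishes on $F$. For $F=F_R$, take $\chi_0=\chi$. Then $\chi_0w_F\perp\mathcal H_F$ and $(1-\chi_0)w_F\perp\mathcal H_S$. Hence
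$$\|w_F\|^2=\langle w_S+w_F,(1-\chi_0)w_F\rangle\le C\|w_S+w_F\|\,\|w_F\|.$$

(b) Let $\zeta$ be smooth, equal to one on $F_R$ and zero on $\{|z|\le R-1\}$, with derivatives bounded independently of $R$. For $f\in\mathcal H_{F_R}$, we have $f(x)=\langle f,\zeta k_x\rangle$. For $|x|\le D+1$ we may differentiate in $x$, which gives
$$|\partial^\beta f(x)|\le C\|f\|\,\|\zeta\,\partial_x^\beta k_x\|_{H^q}\le C_\beta\|f\|\Big(\int_{|z|\ge R-1}\kappa(|z|)^2dz\Big)^{1/2}\le C_\beta\rho(R)\|f\|.$$
Thus $\|\Pi_Bf\|\le\|\chi f\|\le C\rho(R)\|f\|$.

(c) Choose $\chi_0$ as in (a), and a smooth $\zeta$ equal to one on $F$ and outside a bounded set, with the two supports a positive distance apart. The argument in (b) shows that $f\mapsto\chi_0f$ maps $\mathcal H_F$ boundedly into $H_0^r(\Omega)$ for every integer $r$, where $\Omega$ is a fixed open ball.

By Maurin's theorem, the embedding $H^r_0(\Omega)\to H^q_0(\Omega)$ is Hilbert–Schmidt for $r>q+d/2$ (Adams & Fournier, 2003, Chapter 6). The space $H_0^q(\Omega)$ embeds boundedly in $\mathcal H$, and $\Pi_Sf=\Pi_S(\chi_0f)$. The claim follows. ∎

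### B.4. Proof of Lemma A.3

Choose a smooth $b$, supported in $B$, that vanishes near $S$ and equals $\pm Me^{x_1}$ near $U_\pm$. Take $M$ large enough that $\pm b\ge2$ on $U_\pm$. Then $(1-\Delta)b=0$ near $K$.

We show that $\Pi_Kb$ lies in the closed span of the functions $\Pi_K(\chi e^{\theta\cdot x})$ with $|\theta|=1$. Let $\psi\in\mathcal H_K$ be orthogonal to all of them. Then $\tau(f)=\langle\psi,\chi f\rangle$ defines a distribution supported in $K$ that annihilates every $e^{\theta\cdot x}$. We must prove $\tau(b)=0$.

Let $\Psi$ be the decaying fundamental solution of $1-\Delta$, and put $w=\Psi*\tau$. Then $(1-\Delta)w=\tau$, and $w$ is real analytic outside $K$.

For $|z|>D+2$, the function $\Psi(z-\cdot)$ solves $(1-\Delta)f=0$ on $\{|x|<D+2\}$. Its expansion in spherical harmonics converges with all derivatives on the support of $\chi$. By the Funk–Hecke formula, each term has the form $\int Y(\theta)e^{\theta\cdot x}d\theta$ for a spherical harmonic $Y$. The distribution $\tau$ annihilates each term, so $w(z)=0$.

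Since $\mathbb R^d\setminus K$ is connected, analyticity shows that $w$ is supported in $K$. Therefore $\tau(b)=w\big((1-\Delta)b\big)=0$. ∎
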